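# The Last-Iterate Exponent of Smooth Strongly-Convex-Concave Minimax Optimization Is 8/5

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth strongly-convex-concave minimax problems with a bounded dual set, Catalyst reaches primal-dual gap $\tilde O(t^{-2})$ after $t$ gradient evaluations, at an averaged output. We ask how fast the gap can decrease at the points where the gradients are evaluated. This is the anytime last-iterate criterion of learning in games. We show that over general convex constraint sets, the optimal dimension-free rate is $t^{-8/5}$ up to logarithmic factors.

Let $\ell$ be the smoothness constant, $\kappa$ the condition number and $D$ the dual diameter. After a warm-up of $\tilde O(\kappa)$ rounds, a deterministic algorithm has gap $\tilde O(\ell D^2(\kappa t^{-2}+\kappa^{1/5}t^{-8/5}))$ in every round. Conversely, for $\kappa\ge2$ and in high dimension, no first-order algorithm keeps the gap below $c\,\ell D^2\kappa^{1/5}t^{-8/5}$ in all rounds after a fixed warm-up, even with small constant probability. Last-iterate convergence is therefore polynomially slower than averaged convergence, although the objective is smooth and the gradients are exact.

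## 1 Introduction

Many problems in game theory, robust learning and constrained optimization take the form
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\tag{1}$$
where $f$ is $\ell$-smooth, $\mu$-strongly convex in $x$ and concave in $y$, and $\mathcal Y$ has diameter at most $D$. Write $\kappa=\ell/\mu$.

The cost of computing an approximate saddle point of (1) is well understood. Following [19, 11], Yang, Zhang, Kiyavash and He [23] gave a two-loop Catalyst scheme with gap $\tilde O(\kappa\ell D^2/t^2)$ after $t$ gradient evaluations. This matches the lower bound of [16] up to logarithms. Their guarantee concerns a weighted average of the primal iterates. The points at which the gradients are evaluated can be much worse.

That distinction matters when (1) is a game played repeatedly. The players then see gradients only at the actions they take, and the natural requirement is that the action of *every* round $t$ has gap at most $r(t)$. For smooth convex-concave games, optimistic gradient descent achieves $r(t)=O(t^{-1/2})$ [8, 3]. Anchoring improves this to $O(1/t)$ [4], which equals the optimal averaged rate. For bilinear games there is even a general reduction from average-iterate to last-iterate convergence [2].

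For the full class (1), we know of no guarantee of this kind better than $O(1/t)$. Non-ergodic $O(1/t^2)$ rates such as [10] assume a bilinear coupling whose matrix is directly accessible. Lower bounds specific to last iterates have been proved for restricted families of methods [8, 21] and for bandit feedback [7].

So we ask: *does the acceleration provided by strong convexity survive when every oracle call has to be made at a good point?* It survives in part, and we determine how much.

(i) We give a deterministic algorithm whose played points, after $\tilde O(\kappa)$ warm-up rounds, have gap $\tilde O(\ell D^2(\kappa t^{-2}+\kappa^{1/5}t^{-8/5}))$. It needs neither a horizon nor a target accuracy, and $\mathcal X$ may be unbounded.

(ii) For every $\kappa\ge2$, we show that the term $\ell D^2\kappa^{1/5}t^{-8/5}$ is necessary in any dimension-free guarantee that holds simultaneously for all rounds after a fixed warm-up. This covers all deterministic and randomized first-order algorithms. The hard instances have a constrained primal set.

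Thus, up to logarithms, the last-iterate requirement costs nothing between the warm-up and round $\kappa^2$. Asymptotically it costs a factor $(t/\kappa^2)^{2/5}$.

**Table 1.** Rates for (1), in units of $\ell D^2$. For the third and fourth rows, $D$ must also bound the diameter of $\mathcal X$.

| Result | Gap after $t$ rounds | Points covered |
|---|---|---|
| Catalyst [23] | $\tilde O(\kappa t^{-2})$ | averaged output |
| Lower bound [16] | $\Omega(\kappa t^{-2})$ | any output |
| Optimistic gradient [3] | $O(t^{-1/2})$ | every round |
| Accelerated optimistic gradient [4] | $O(t^{-1})$ | every round |
| Theorem 3.3 | $\tilde O(\kappa t^{-2}+\kappa^{1/5}t^{-8/5})$ | every round after warm-up |
| Theorem 3.4 | $\Omega(\kappa^{1/5}t^{-8/5})$ | every round after warm-up |

We abbreviate strongly-convex-concave as SC-C and strongly-convex-strongly-concave as SC-SC. Norms are Euclidean, and $O(\cdot)$ hides only absolute constants.

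## 2 A Guarded Catalyst Framework for SC-C Minimax Optimization

**Assumption 1** (SC-C). *The sets $\mathcal X,\mathcal Y$ are closed and convex, and $\operatorname{diam}\mathcal Y\le D$. On $\mathcal Z=\mathcal X\times\mathcal Y$, the function $f$ is $\mu$-strongly convex in $x$ and concave in $y$.*

**Assumption 2** (Lipschitz gradient). *The function $f$ is differentiable on $\mathcal Z$. Between any two points $(x,y),(x',y')\in\mathcal Z$, each of $\nabla_xf$ and $\nabla_yf$ changes by at most $\ell(\|x-x'\|+\|y-y'\|)$.*

Let $\Phi(x)=\max_yf(x,y)$, with minimizer $x^*$, and let $\operatorname{gap}_f(x,y)=\Phi(x)-\min_{x'}f(x',y)$.

An algorithm knows $\mathcal X,\mathcal Y,\ell,\mu,D$ and a starting point $(x_{\rm in},y_{\rm in})\in\mathcal Z$. In round $t$ it *plays* a point $z_t=(x_t,y_t)\in\mathcal Z$ and receives $f(z_t)$ and $\nabla f(z_t)$. It has no other access to $f$. Computation between rounds is free.

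Our algorithm has the following components.

**Stages.** The stages are indexed by $K=2\kappa,4\kappa,8\kappa,\dots$. In stage $K$ put
$$\epsilon_K=\frac{4\kappa\ell D^2}{K^2},\qquad L=\frac K\kappa,\qquad S=\min\{\sqrt K,L\},\qquad \eta=\frac4{\sqrt K}.$$
Measure $x$ in units of $\sqrt{\epsilon_K/(\mu K)}$ and $y$ in units of $D/\sqrt K$, keeping the names of the sets. In these units define
$$\varphi(x,y)=\frac{f(x,y)}{\epsilon_K}-\frac{\|y-y_{\rm in}\|^2}{2K},\qquad F=(\nabla_x\varphi,-\nabla_y\varphi).$$
Then $\varphi$ is $(1/K,1/K)$-SC-SC and $\operatorname{diam}\mathcal Y\le\sqrt K$. The block Lipschitz constants of $\nabla\varphi$ satisfy
$$L_{xx}\le 1/L,\qquad L_{xy},L_{yx}\le 1/2,\qquad L_{yy}\le L.\tag{2}$$
Note that $1\le S\le L\le K$.

**Certificates and safe points.** A pair $(z,g)$ is a *certificate* if $n=g-F(z)$ lies in the normal cone of $\mathcal Z$ at $z$. We write $g=(p,-q)$ and $n=(n_x,n_y)$. Let $Q(z,g)$ be the convex product set of all $(x',y')\in\mathcal Z$ with
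$$\|x'-x\|,\ \|y'-y\|\le10\eta,\qquad \langle n_x,x-x'\rangle,\ \langle n_y,y-y'\rangle\le100\eta^2 .$$

**Lemma 2.1.** *There is an absolute constant $C_0$ with the following property. If $(z,g)$ is a certificate with $\|g\|\le30\eta$, then $\operatorname{gap}_f\le C_0\epsilon_K$ on $Q(z,g)$.*

We call a point *safe* if its gap is at most $C_0\epsilon_K$.

**Auxiliary problems.** For an unconstrained *center* $w=(\xi,u)$, define
$$H(w)=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\Big[\varphi(x,y)+\frac{\|x-\xi\|^2}{2S}-\frac S2\|y-u\|^2\Big].\tag{$\star$}$$
Let $z(w)=(x(w),y(w))$ be the saddle point, and put
$$p(w)=\frac{\xi-x(w)}S,\qquad q(w)=S\,(y(w)-u),\qquad g(w)=(p(w),-q(w)).$$
The pair $(z(w),g(w))$ is a certificate. Conversely, every certificate arises in this way from the center $(x+Sp,\,y-q/S)$. A center is *known* if the algorithm has played $z(w)$ and holds $g(w)$.

The *jump* between two centers is
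$$J(w,w')=\big(\|x(w)-x(w')\|^2+\|q(w)-q(w')\|^2\big)^{1/2}.$$

**Probes.** Solving $(\star)$ at an arbitrary center would require unsafe points. The next lemma either solves it safely or detects a large jump. Throughout, $\delta=K^{-C_1}$ for a sufficiently large absolute constant $C_1$.

**Lemma 2.2.** *Let $\bar w$ be known, with $\|g(\bar w)\|\le20\eta$, and let $\|w-\bar w\|\le3\eta$. There is a procedure that plays $O(\sqrt{L/S}\log^2K)$ points, all safe, and gives one of two answers:*

- far*, in which case $J(\bar w,w)>2\eta$;*
- near*, in which case $J(\bar w,w)\le3\eta$ and a center within distance $\delta$ of $w$ becomes known.*

**Proximal point step.** Let $w^\circ=(\xi^\circ,u^\circ)$ be a center, with associated $x^\circ,p^\circ,q^\circ,g^\circ$. Its *successor* is
$$w^+=(x^\circ,u^+),\qquad u^+=\arg\max_u\Big[H(x^\circ,u)-\frac{\|u-u^\circ\|^2}{2S}\Big].\tag{3}$$

> **Algorithm 1** Guarded Catalyst
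>
> 1. Warm-up: with $K=2\kappa$, run extragradient on $\varphi$ until a certificate with $\|g\|\le\eta$ is found.
> 2. For $K=2\kappa,4\kappa,\dots$:
>    - Replace the current center by its approximate successor, using Algorithm 2. Repeat until $\|g\|\le\eta/16$.
>    - Carry the current point and its normal vector over to the next stage.

**Guarded acceleration.** The successor is predicted to be $w^\circ+S(-p^\circ,q^\circ)$, which is generally too far away to visit at once. Algorithm 2 walks toward this prediction while an accelerated method computes a correction $e$. With progress parameters $\sigma,\beta\in[0,1]$, write
$$w(\sigma,\beta,e)=(\xi^\circ-\sigma Sp^\circ,\ u^\circ+\beta Sq^\circ+e),\qquad \gamma(\sigma,\beta,e)=q^\circ-q(w(\sigma,\beta,e))+e/S.$$
Let $\bar\tau=1/(4S)$ and $\Lambda=3C_1\log K$.

> **Algorithm 2** Safe computation of the successor
>
> 1. Set $\sigma=1/S$, $\beta=0$, $e=v=0$. Probe $w(\sigma,\beta,e)$ from $w^\circ$.
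> 2. Repeat until the chosen values of $\tau$ sum to at least $\Lambda$:
>    - (a) For $\tau\in[0,\bar\tau]$, let $\beta_\tau=\beta+\tau(1-\beta)$, $e_\tau=\frac{e+\tau v}{1+\tau}$ and $w_\tau=w(\sigma,\beta_\tau,e_\tau)$.
>    - (b) If $\|\gamma(\sigma,\beta,e)\|>\eta$, choose $\tau=0$. Otherwise probe $w_{\bar\tau}$ from $w_0$. If it is near, choose $\tau=\bar\tau$. If it is far, bisect with probes from $w_0$ to find a near $w_\tau$ with $J(w_0,w_\tau)\ge\eta$.
>    - (c) With $\gamma=\gamma(\sigma,\beta_\tau,e_\tau)$, update
>    $$v\leftarrow(1-\tau)v+\tau(e_\tau-S\gamma),\quad e\leftarrow e_\tau-\frac{\gamma}{8S},\quad \beta\leftarrow\beta_\tau,\quad \sigma\leftarrow\min\{1,(1+\tfrac\tau2)\sigma\}.$$
>    - (d) Probe the new $w(\sigma,\beta,e)$ from $w_\tau$.
> 3. Return the last known center.

Whenever data at a center are needed, the algorithm uses the nearby known center supplied by the probe.

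Several ingredients are classical. The correspondence between centers and certificates is Minty's parametrization [12], and (3) is a proximal point step [18]. Running Nesterov's method [15] on a proximally smoothed dual, with balanced SC-SC subproblems, is the idea of [23]. Bisection on the momentum parameter appears in [13, 6]. The new point is the accounting: every interruption of the momentum is paid for by a decrease of the outer residual.

## 3 Main Results

### 3.1 Convergence Analysis

We analyze the two loops and then combine them. Assumptions 1 and 2 are in force throughout. Proofs are in the appendices.

**Proposition 3.1** (Outer loop). *The successor satisfies $\|g(w^+)\|^2\le\|g^\circ\|^2/(1+S/K)$.*

**Proposition 3.2** (Inner loop). *Let $w^\circ$ be known, with $\|g^\circ\|\le\eta$, and put*
$$\Delta=\tfrac S2\big(\|g^\circ\|^2-\|g(w^+)\|^2\big).$$
*Algorithm 2 plays only safe points and returns a known center within $2\delta$ of $w^+$. It makes $O((S+S\Delta/\eta^2)\log K)$ iterations, each with $O(\log K)$ probes.*

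The values of $\Delta$ telescope over a stage. A stage therefore takes $\tilde O(K+S^2)$ iterations, each costing $\tilde O(\sqrt{L/S})$ rounds. This explains the choice of $S$.

**Theorem 3.3** (Last-iterate rate). *Under Assumptions 1 and 2, the warm-up of Algorithm 1 lasts $t_0=O\big(\kappa\log(2\kappa+\kappa\|x_{\rm in}-x^*\|/D)\big)$ rounds. For every $t\ge1$,*
$$\operatorname{gap}_f(z_{t_0+t})\le C\,\ell D^2\Big(\frac{\kappa}{t^2}+\frac{\kappa^{1/5}}{t^{8/5}}\Big)\log^8(2t),$$
*where $C$ is an absolute constant.*

### 3.2 A Matching Lower Bound

**Theorem 3.4.** *There is an absolute constant $c>0$ such that the following holds. Fix $\ell\ge2\mu>0$, $D>0$, $t_0\ge1$ and $\zeta>0$. There exist a dimension $d$ and a horizon $N$ such that, on the sets*
$$\mathcal X=\{x\in\mathbb R^d_+:\|x\|\le D\},\qquad \mathcal Y=\{y\in\mathbb R^d:\|y\|\le D/2\},$$
*every randomized algorithm admits a function $f$ satisfying Assumptions 1 and 2 with*
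$$\Pr\Big[\Phi(x_t)-\Phi(x^*)\le c\,\ell D^2\kappa^{1/5}t^{-8/5}\ \text{ for all }t_0\le t\le N\Big]\le\zeta .$$

**Remark 1.** Since $\operatorname{gap}_f(x,y)\ge\Phi(x)-\Phi(x^*)$, the theorem applies to the gap. As $t\to\infty$, the two theorems agree in $t,\ell,\mu$ and $D$ up to logarithms. The lower bound needs no condition on the quality of the dual actions.

## 4 The Hard Instance

The instance is a chain of $K$ links. In link $i$, the primal coordinate $x_{i-1}$ pushes up a dual coordinate $b_i$, which in turn reveals $x_i$. A large value of $x_{i-1}$ lifts $b_i$ at once, but it causes a large gap while $x_i$ is still unknown. A small value is absorbed by a penalty on $b_i$. That penalty vanishes after $m_i$ further coordinates have been lifted, and these are revealed one per round.

Let $K$ be a large integer, and set
$$L=\frac{8K}\kappa,\quad m=\frac{K^{1/4}}{\sqrt{32\kappa}},\quad m_i=\Big\lceil m\Big(\frac iK\Big)^4\Big\rceil,\quad P_i=\frac{L}{64Km_i^2},\quad \theta_{ij}=\frac{j}{16Km_i}.$$
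Link $i\in[K]$ has variables $s_i=(a_i,b_i,r_{i1},\dots,r_{im_i})\ge0$. With the constant $x_0=1$ and a small $\nu>0$, define
$$R_i(s_i)=\Big(a_i+b_i-3\min_{j\le m_i}\big(\sqrt{m_i}\,r_{ij}+\theta_{ij}\big)\Big)_+,$$
$$\Gamma_i(x,s_i)=x_{i-1}\min\Big\{a_i,\ b_i+\frac1{4K}\Big\}-x_ib_i-P_iR_i(s_i)-\nu\|s_i\|_1 .$$

We hide the chain in $\mathbb R^d\times\mathbb R^d$ using two independent uniformly random injections. The first selects which coordinates of $x$ are called $x_1,\dots,x_K$. The second defines a coordinate embedding $U$ of $s=(s_1,\dots,s_K)$ into $\mathbb R^d$. Up to scaling, the objective is
$$\bar f(x,y)=\frac{\|x\|^2}{2K}+\max_{s\ge0}\Big[\sum_{i=1}^K\Gamma_i(x,s_i)-\frac L2\|y-Us\|^2\Big],\qquad x\ge0.\tag{4}$$

Crossing the chain takes about $mK\asymp K^{5/4}/\sqrt\kappa$ rounds. Until then, the primal suboptimality of the scaled problem is at least of order $\kappa\ell D^2/K^2$. Early links are shorter because early rounds are allowed larger gaps.

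The minimum with increasing offsets, and its smoothing, go back to [14, 9]. Random hiding of a robust chain follows [22, 5]. Nonlinear coupling is also the source of hardness in [17], where queries are unrestricted and the block smoothness constants differ. Here there is a single smoothness constant, and the additional hardness comes from the restriction on the played points.

## 5 Discussion

The results have three limitations.

- Algorithm 1 coordinates the two players and projects onto the sets $Q$. We bound its number of rounds only, and we do not claim that it is uncoupled or no-regret.
- Theorem 3.4 uses high dimension and a constrained primal set. Fixed dimension, or $\mathcal X=\mathbb R^d$, may allow faster rates.
- For randomized methods, Theorem 3.4 concerns guarantees that hold for all rounds simultaneously. It does not determine the best bound on the expected gap of each individual round.

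## A Proofs for Section 2

We use two standard facts. In both, $\chi\ge1$ is the condition number, the feasible set is closed and convex, and all evaluations are made at feasible points.

- **(F1)** For smooth strongly convex minimization, the accelerated method of [1] halves the distance to the minimizer in $O(\sqrt\chi)$ gradient evaluations.
- **(F2)** For a Lipschitz strongly monotone variational inequality, extragradient halves the distance to the solution in $O(\chi)$ evaluations [20].

### A.1 Properties of the auxiliary problem

Take two centers, and write $dx,dy,\dots$ for the differences of the associated quantities. Strong monotonicity gives
$$\langle dp,dx\rangle-\langle dq,dy\rangle\ge(\|dx\|^2+\|dy\|^2)/K.\tag{5}$$
Squaring and adding the identities $d\xi=dx+S\,dp$ and $S\,du=S\,dy-dq$, we obtain
$$J^2+S^2\|dp\|^2+S^2\|dy\|^2\le\|d\xi\|^2+S^2\|du\|^2.\tag{6}$$
Also $-\langle dq,du\rangle=-\langle dq,dy\rangle+S\|dy-du\|^2$, so (5) implies
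$$\langle dp,dx\rangle-\langle dq,du\rangle\ge(\|dx\|^2+\|du\|^2)/(2K).\tag{7}$$

Let $h(x,u)=\max_{y\in\mathcal Y}[\varphi(x,y)-\frac S2\|y-u\|^2]$, so that
$$H(\xi,u)=\min_{x\in\mathcal X}\Big[h(x,u)+\frac{\|x-\xi\|^2}{2S}\Big].$$
Both $h$ and $H$ are convex-concave. At $(x(w),u)$, the vector $p(w)$ is a subgradient of $h(\cdot,u)$ on $\mathcal X$, and $q(w)=\nabla_uh$. Moreover $\nabla_uH(w)=q(w)$, which is $S$-Lipschitz in $u$ by (6).

For $w=(\xi,u)$ and $w'=(\xi,u')$, we claim that
$$H(w')+\langle q(w'),u-u'\rangle-H(w)\ge J(w,w')^2/(4S).\tag{8}$$
By concavity and smoothness, the left side is at least $\|dq\|^2/(2S)$. By strong convexity in $x$ and concavity of $h$ in $u$,
$$H(w)+\frac{\|dx\|^2}{2S}\le h(x(w'),u)+\frac{\|x(w')-\xi\|^2}{2S}\le H(w')+\langle q(w'),u-u'\rangle .$$
So the left side is also at least $\|dx\|^2/(2S)$. Averaging the two bounds proves (8).

### A.2 Proof of Lemma 2.1

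We have $\nabla_x\varphi(z)=p-n_x$ and $\nabla_y\varphi(z)=q+n_y$. Let $(x',y')\in Q(z,g)$ and $(x'',y'')\in\mathcal Z$.

Concavity, the normal cone inequality and (2) give
$$\varphi(x',y'')\le\varphi(x',y)+(\|q\|+5\eta)\sqrt K .$$
In the same way, strong convexity gives
$$\varphi(x'',y')\ge\varphi(x,y')-\tfrac K2(\|p\|+5\eta)^2 .$$
By smoothness and the constraints defining $Q$,
$$\varphi(x',y)\le\varphi(z)+O(\eta^2),\qquad \varphi(x,y')\ge\varphi(z)-O(L\eta^2).$$
Since $L\eta^2\le K\eta^2=16$, we get $\operatorname{gap}_\varphi(x',y')=O(1)$. The regularizer takes values in $[0,1/2]$, so $\operatorname{gap}_f\le\epsilon_K(\operatorname{gap}_\varphi+1/2)$. ∎

### A.3 Proof of Lemma 2.2

Let $(\bar z,\bar g)$ be the certificate of $\bar w$, with normal vector $\bar n$, and let $Q=Q(\bar z,\bar g)$. Let $z^Q$ be the saddle point of $(\star)$ at center $w$, restricted to $Q$. Define $g^Q$ and the jump $J^Q$ from $z^Q$ by the same formulas as before.

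*Claim: if $J(\bar w,w)\le3\eta$ or $J^Q\le3\eta$, then $z^Q=z(w)$.*

Let $(z',g')$ be whichever of the two pairs has jump at most $3\eta$. Its differences from $(\bar z,\bar g)$ satisfy $\|dx\|,\|dq\|\le3\eta$, and hence $\|dy\|,\|dp\|\le6\eta$.

The point $\bar z$ is feasible in both problems, so optimality gives $\langle F(z')-g',\bar z-z'\rangle\ge0$. By monotonicity, the same holds with $F(\bar z)$ in place of $F(z')$. Therefore
$$\langle\bar n,\bar z-z'\rangle\le\langle\bar g-g',\bar z-z'\rangle\le36\eta^2 .$$
Both block terms on the left are nonnegative. Thus $z'$ satisfies all four constraints of $Q$ strictly.

If $z'=z(w)$, it lies in $Q$ and so solves the restricted problem. If $z'=z^Q$, the added constraints are inactive, and by convexity it solves the full problem. This proves the claim.

*Computing $z^Q$.* We alternate best responses within $Q$. By (2), the primal response is $(S/2)$-Lipschitz and the dual response is $1/(2S)$-Lipschitz. Their composition therefore contracts by a factor $1/4$.

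The two response problems have condition numbers at most $2$ and $2L/S$. By (F1), $O(\sqrt{L/S}\log^2K)$ rounds yield a point $\tilde z\in Q$ within $\delta^2$ of $z^Q$. All these points are safe by Lemma 2.1. Let $\tilde g$ and $\tilde J$ be the values computed from $\tilde z$.

*The answer.* If $\tilde J>2.5\eta$, answer *far*. Then $J^Q>2\eta$, and the claim forces $J(\bar w,w)>2\eta$.

Otherwise answer *near*. Then $J^Q\le3\eta$ and $z^Q=z(w)$. Play $\tilde z$ and then $\hat z$, where
$$\hat z=\Pi_{\mathcal Z}(\tilde z-F(\tilde z)+\tilde g),\qquad \hat g=F(\hat z)+(\tilde z-F(\tilde z)+\tilde g-\hat z).\tag{9}$$
The pair $(\hat z,\hat g)$ is an exact certificate. The map (9) is $K^{O(1)}$-Lipschitz and fixes $(z(w),g(w))$. Hence the center of $(\hat z,\hat g)$ is within $K^{O(1)}\delta^2\le\delta$ of $w$. Finally, $\|\hat g\|\le30\eta$, so $\hat z$ is safe. ∎

## B Proofs for Section 3.1

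### B.1 Proof of Proposition 3.1

Translate so that $x^\circ=0$ and $u^\circ=0$. Put
$$\hat x=-Sp^\circ,\qquad \hat u=Sq^\circ,\qquad \tilde p=p^+-p^\circ,\qquad \tilde q=q^+-q^\circ .$$
By (3), $x^+=-Sp^+$ and $u^+=Sq^+$. Hence $\hat x=x^++S\tilde p$ and $\hat u=u^+-S\tilde q$.

Let $A=\langle\tilde p,x^+\rangle$ and $B=\langle\tilde q,u^+\rangle$. Expanding the squares gives
$$\Delta=\frac{\|\hat x\|^2+\|\hat u\|^2-\|x^+\|^2-\|u^+\|^2}{2S}=A-B+\frac S2\big(\|\tilde p\|^2+\|\tilde q\|^2\big).\tag{10}$$
By (7), $A-B\ge S^2\|g^+\|^2/(2K)$. So $\|g^\circ\|^2-\|g^+\|^2\ge(S/K)\|g^+\|^2$. ∎

### B.2 Proof of Proposition 3.2

We keep the notation of B.1. In Steps 1–4 we suppose that a near probe makes the requested center itself known. Step 5 removes this supposition.

**Step 1: a family of objectives.** Define the tilted functions
$$\tilde h(x,u)=h(x,u)-h(0,0)-\langle p^\circ,x\rangle-\langle q^\circ,u\rangle,\qquad \tilde H(\xi,u)=\min_{x\in\mathcal X}\Big[\tilde h(x,u)+\frac{\|x-\xi\|^2}{2S}\Big].$$
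Then $\tilde h(0,u)\le0\le\tilde h(x,0)$. Let
$$G_\sigma(e,\beta)=-\tilde H(\sigma\hat x,\ e+\beta\hat u)+\frac{\|e\|^2}{2S}+\sigma\beta B .$$
Completing the square shows that the minimizer in this value of $\tilde H$ is $x(w(\sigma,\beta,e))$. It also shows that $\nabla_eG_\sigma(e,\beta)=\gamma(\sigma,\beta,e)$.

The function $G_\sigma-\|e\|^2/(2S)$ is jointly convex in $(e,\beta)$, and $G_\sigma$ is $2S$-smooth in $e$. The minimizer of $G_1(\cdot,1)$ is $e^*=S\tilde q$, and $w(1,1,e^*)=w^+$.

We claim that for all $e$ and all $\sigma,\beta\in[0,1]$,
$$G_\sigma(e,\beta)\ge-\Delta,\qquad G_\sigma(e^*,1)\le\Delta,\qquad G_{\sigma'}\le\frac{\sigma'}\sigma G_\sigma\quad\text{for }0<\sigma\le\sigma'.\tag{11}$$

Let $V=\tilde h(x^+,u^+)$. The subgradient inequalities at $(x^+,u^+)$ read
$$\tilde h(x,u^+)\ge V-A+\langle\tilde p,x\rangle,\qquad \tilde h(x^+,u)\le V-B+\langle\tilde q,u\rangle .$$
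Taking $x=0$ and $u=0$ gives $B\le V\le A$.

For the first bound in (11), test the minimum defining $\tilde H$ at $\sigma x^+$. Convexity and $\tilde h(0,u)\le0$ give
$$\tilde H(\sigma\hat x,u)\le\sigma\big(V-B+\langle\tilde q,u\rangle\big)+\tfrac S2\|\tilde p\|^2 .$$
Now put $u=e+\beta\hat u$. We have $\langle\tilde q,\hat u\rangle\le B$ and $\sigma\langle\tilde q,e\rangle\le\|e\|^2/(2S)+S\|\tilde q\|^2/2$. The bound follows from (10).

For the second bound, use $\langle\tilde p,\hat x\rangle\ge A$ to get
$$\tilde H(\sigma\hat x,u^+)\ge V-A+\sigma\langle\tilde p,\hat x\rangle-\tfrac S2\|\tilde p\|^2\ge V-A+\sigma A-\tfrac S2\|\tilde p\|^2 .$$
Hence
$$G_\sigma(e^*,1)\le A-V-\sigma(A-B)+\tfrac S2(\|\tilde p\|^2+\|\tilde q\|^2)\le\Delta.$$

The third bound holds because $G_\sigma$ is concave in $\sigma$ and $G_0\ge0$.

**Step 2: the potential.** Let
$$E=G_\sigma(e,\beta)+\frac{\|v-e^*\|^2}{2S},\qquad \theta=\frac{\eta^2}{16S}.$$
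Call an iteration *short* if $\tau<\bar\tau$. Let $E'$ be the potential after $e,v,\beta$ have been updated, but before $\sigma$ is updated. We show that
$$E'\le(1-\tau)E+\tau G_\sigma(e^*,1)-\theta\,\mathbf 1_{\rm short}.\tag{12}$$

Let $\bar G$ and $(\gamma,\gamma_\beta)$ be the value and gradient of $G_\sigma$ at $(e_\tau,\beta_\tau)$. Let $J=J(w_0,w_\tau)$. The following four inequalities come from smoothness, from (8), from strong convexity, and from convexity of the squared norm:
$$G_\sigma(e_{\rm new},\beta_\tau)\le\bar G-\frac{7\|\gamma\|^2}{64S},$$
$$\bar G\le G_\sigma(e,\beta)-\langle\gamma,e-e_\tau\rangle-\gamma_\beta(\beta-\beta_\tau)-\frac{J^2}{4S},$$
$$\bar G\le G_\sigma(e^*,1)-\langle\gamma,e^*-e_\tau\rangle-\gamma_\beta(1-\beta_\tau)-\frac{\|e^*-e_\tau\|^2}{2S},$$
$$\frac{\|v_{\rm new}-e^*\|^2}{2S}\le\frac{(1-\tau)\|v-e^*\|^2+\tau\|e_\tau-e^*\|^2}{2S}-\tau\langle\gamma,(1-\tau)v+\tau e_\tau-e^*\rangle+\frac{\tau^2S}2\|\gamma\|^2 .$$
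Add them with weights $1,\ 1-\tau,\ \tau,\ 1$. The terms linear in $\gamma$ and $\gamma_\beta$ cancel, by the definitions of $e_\tau$ and $\beta_\tau$. Since $\tau\le1/(4S)$, we obtain
$$E'\le(1-\tau)E+\tau G_\sigma(e^*,1)-\frac{\|\gamma\|^2+J^2}{16S}.$$
In a short iteration, $\|\gamma\|>\eta$ or $J\ge\eta$. This proves (12).

Put $\mathcal E=E+\Delta$, which is nonnegative by (11). Also by (11), updating $\sigma$ multiplies $\mathcal E$ by at most $1+\tau/2$. Thus
$$\mathcal E_{\rm new}\le(1-\tau/2)\,\mathcal E+3\tau\Delta-\theta\,\mathbf 1_{\rm short}.\tag{13}$$
Initially $G_\sigma(0,0)\le0$ and $\|e^*\|^2/(2S)\le\Delta$, so $\mathcal E\le2\Delta$. Hence $\mathcal E\le6\Delta$ throughout.

Summing (13) shows that there are at most $(3\Lambda+5)\Delta/\theta$ short iterations. There are at most $4S\Lambda+1$ other iterations. This is the stated count.

**Step 3: every probe is admissible.** We have $\Delta\le S\eta^2/2$. Therefore
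$$\|e^*\|\le S\eta,\qquad |B|\le S\eta^2,\qquad \|v-e^*\|^2\le2S\mathcal E\le6S^2\eta^2 .$$
Let $x=x(w(\sigma,\beta,e))$. Comparing the minimum defining $\tilde H$ with the point $0$, and using strong convexity, gives
$$\tilde H(\sigma\hat x,e+\beta\hat u)+\frac{\|x\|^2}{2S}\le \frac{S\eta^2}2.$$
Since $G_\sigma\le5\Delta$, it follows that $\|x\|^2+\|e\|^2\le8S^2\eta^2$. Thus at the start of each iteration,
$$\|e\|\le3S\eta,\qquad\|v-e\|\le7S\eta,\qquad\|p(w_0)\|\le4\eta,\qquad\|w_\tau-w_0\|\le2\eta .$$

Next we show by induction that $\|\gamma(\sigma,\beta,e)\|\le6\eta$ at the start of each iteration. The first move changes $\xi$ by at most $\eta$. By (6), the first probe therefore answers near, and $\|\gamma\|\le\eta$.

A gradient step of length $1/(8S)$ on a convex $2S$-smooth function does not increase the gradient norm. This settles the iterations with $\tau=0$. In any other iteration,
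$$\|\gamma(\sigma,\beta_\tau,e_\tau)\|\le\eta+J+\|e_\tau-e\|/S\le5.75\eta .$$
The gradient step does not increase this. The update of $\sigma$ moves $\xi$ by at most $\eta/8$, so by (6) it adds at most $\eta/8$. This completes the induction.

It follows that $\|q(w_0)\|\le10\eta$ and $\|g(w_0)\|\le11\eta$. For the chosen $\tau$, we have $\|g(w_\tau)\|\le14\eta$. The move in line (d) has $\|d\xi\|\le\eta/8$ and $S\|du\|\le3\eta/4$, so by (6) its jump is at most $\eta$ and the probe answers near. Hence Lemma 2.2 applies to every probe, and all played points are safe.

By (6), the map $\tau\mapsto J(w_0,w_\tau)$ is $8S^2\eta$-Lipschitz. Bisect between a near endpoint, initially $0$, and a far endpoint. After $O(\log K)$ probes, their jumps differ by at most $\eta/2$. The near endpoint then has jump at least $1.5\eta$, as line (b) requires.

**Step 4: accuracy.** We have $\sigma=1$ once the values of $\tau$ sum to $3\log S$. From then on, (12) contracts $E-G_1(e^*,1)$ by the factor $1-\tau$. At termination,
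$$G_1(e,\beta)-G_1(e^*,1)\le K^{O(1)}\exp(-\Lambda),\qquad 1-\beta\le\exp(-\Lambda).$$
For $\|e\|\le3S\eta$, the function $G_1(e,\cdot)$ is $K^{O(1)}$-Lipschitz on $[0,1]$. Also, $G_1(\cdot,1)$ is $(1/S)$-strongly convex. So the final center is within $K^{O(1)}\exp(-\Lambda/2)\le\delta$ of $w^+$.

**Step 5: inexact probes.** The state $(\sigma,\beta,e,v)$ is stored exactly, but $x$ and $q$ are read at a center within $\delta$ of the nominal one. By (6), this changes each tested quantity and each update by $O(S\delta)$.

On the region $\|e\|,\|v\|\le5S\eta$, both $E$ and $\gamma$ are $K^{O(1)}$-Lipschitz functions of the state. Each one-step inequality above therefore acquires an additive error $K^{O(1)}\delta$, with an exponent independent of $C_1$.

The iteration bound of Step 2 is at most some $M=O(S^2\Lambda)$. During the first $M+2$ iterations, the accumulated errors are at most $\Lambda K^{O(1)}\delta$. For large $C_1$, this is below any fixed fraction of $\theta$. The numerical bounds in Step 3 and the hypotheses of Lemma 2.2 hold with slack, so they persist by induction.

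The bound on the number of short iterations grows by at most one. Hence the algorithm stops within these iterations.

Finally, Lemma 2.2 holds with $\delta^3$ in place of $\delta$ at the same order of cost, and we run the probes at that precision. The extra error in Step 4 is then $\Lambda K^{O(1)}\delta^3$, so its conclusion is unchanged. The returned known center is within $2\delta$ of $w^+$. ∎

### B.3 Proof of Theorem 3.3

**Warm-up.** For $K=2\kappa$ we have $\epsilon_K=\mu D^2$. The operator $F$ is $O(1)$-Lipschitz and $(1/K)$-strongly monotone.

Regularization changes $\Phi$ by at most $\mu D^2/2$, so it moves the primal solution by at most $D$. In the scaled units, the starting point is therefore within $\sqrt K(2+\|x_{\rm in}-x^*\|/D)$ of the saddle point of $\varphi$.

Apply (9) with $\tilde g=0$ to an extragradient iterate. This gives a certificate whose residual $\|\hat g\|$ is at most a constant times the distance to that saddle point. Now (F2) gives the stated $t_0$.

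**Passing between stages.** When $K$ doubles, the change of units multiplies $\|p\|/\eta$ by $2$ and $\|q\|/\eta$ by $4$. Reducing the regularizer changes $q$ by at most $3/4$ of the new $\eta$. So a residual at most $\eta/16$ becomes a residual at most the new $\eta$.

**Length of a stage.** By Propositions 3.1 and 3.2 and inequality (6), each call of Algorithm 2 gives
$$\|g_{\rm new}\|\le(1+S/K)^{-1/2}\|g^\circ\|+O(S\delta).$$
Thus $\|g\|\le\eta$ persists, and the stage ends after $O(K/S)$ calls. Their values of $\Delta$ telescope up to negligible errors, and sum to $O(S\eta^2)$.

The stage therefore has $O((K+S^2)\log K)=O(K\log K)$ iterations. By Lemma 2.2, all stages up to and including stage $K$ together take
$$O\big((K+K^{5/4}\kappa^{-1/2})\log^4K\big)\ \text{rounds}.\tag{14}$$

**The rate.** Suppose round $t_0+t$ belongs to stage $K$. Its gap is at most $C_0\epsilon_K=4C_0\kappa\ell D^2/K^2$. If $K\ge t$, the theorem follows at once.

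Otherwise put $\tilde t=t/\log^4(2t)$. Then (14) gives $K\ge c'\min\{\tilde t,\ \kappa^{2/5}\tilde t^{\,4/5}\}$ for an absolute constant $c'>0$. Substituting this bound proves the theorem. ∎

## C Proof of Theorem 3.4

We use the notation of Section 4. In this appendix, subscripts on $x$ denote chain coordinates, and $x^{(t)}$ denotes the primal point of round $t$. Take $K\ge\kappa$ so large that $K^{15/16}\ge\max\{t_0,2\}$.

### C.1 The instance is admissible

For $x\ge0$, each $\Gamma_i$ is affine in $x$ and concave in $s_i$. Hence $\bar f$ is $(1/K)$-strongly convex in $x$ and concave in $y$.

Let $s(x,y)$ be the unique maximizer in (4). Define
$$\psi_i(s)=\min\{a_{i+1},\,b_{i+1}+\tfrac1{4K}\}-b_i\quad(i<K),\qquad \psi_K(s)=-b_K,$$
and regard $\psi(s)$ as a vector supported on the selected primal coordinates. By Danskin's theorem,
$$\nabla_x\bar f=x/K+\psi(s(x,y)),\qquad\nabla_y\bar f=L\,(Us(x,y)-y).\tag{15}$$

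The map $\psi$ is $2$-Lipschitz. The objective in (4) is $L$-strongly concave in $s$. Changing $(x,y)$ perturbs it by a function that is $(2\|dx\|+L\|dy\|)$-Lipschitz in $s$. Therefore $\|ds\|\le2\|dx\|/L+\|dy\|$, and
$$L_{xx}\le 1/K+4/L,\qquad L_{xy},L_{yx}\le2,\qquad L_{yy}\le2L .$$

Set $f(x,y)=\epsilon\bar f(x/\lambda_x,y/\lambda_y)$, where
$$\epsilon=\frac{\kappa\ell D^2}{768K^2},\qquad\lambda_x^2=\frac{\epsilon}{\mu K},\qquad\lambda_y^2=\frac{D^2}{48K}.$$
Then $f$ is $\mu$-strongly convex in $x$. Its three block constants are at most $\mu+\ell/2$, $\ell/2$ and $\ell$. Since $\kappa\ge2$, Assumptions 1 and 2 hold.

From now on we use the variables of $\bar f$. In them, $\mathcal Y$ has radius $\sqrt{12K}$ and $\mathcal X$ has radius at least $\sqrt K$. Let $R$ bound both radii. It does not depend on $d$.

### C.2 Good points have small coordinate differences

Let $\bar\Phi(x)=\max_y\bar f(x,y)$ and $\rho(x)=\bar\Phi(x)-\min\bar\Phi$. Take the point with $x_1=\dots=x_K=1$ and all other coordinates zero. There every $\Gamma_i$ is at most $1/(4K)$, so $\min\bar\Phi\le3/4$.

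Let $\omega_i=(1,1,m_i^{-1/2},\dots,m_i^{-1/2})$, so that $\|\omega_i\|^2=3$. For $\alpha\ge0$ we have $R_i(\alpha\omega_i)=0$, and hence
$$\Gamma_i(x,\alpha\omega_i)=\alpha(x_{i-1}-x_i)-\nu\alpha\|\omega_i\|_1 .$$

Evaluate $\bar f$ at $y=Us$ for two choices of $s$. The first has $s_i=2\omega_i$ for all $i$. The second has $s_i=2\sqrt K\omega_i$ for one $i$ and is zero elsewhere. Both give feasible $y$. Fix $\nu$ so small that $\nu\|s\|_1\le1/4$ in all these cases. Then
$$\rho(x)\ge1-2x_K,\qquad\rho(x)\ge2\sqrt K\,(x_{i-1}-x_i)-1\quad(i\in[K]).\tag{16}$$

### C.3 One level per round

Let $t_i=m_1+\dots+m_i$, where the empty sum is zero, and let $N=t_K$. To avoid a clash, we write $T_0$ for the warm-up length in the theorem. Assign *levels* to the chain coordinates:

- $r_{ij}$ has level $t_{i-1}+j$;
- $a_i$ has level $t_{i-1}+1$;
- $b_i$ and $x_i$ have level $t_i$.

The selected coordinates of $y$ inherit the levels of the corresponding coordinates of $s$. Put $\nu'=\min\{\nu/(1+L),\ 1/(4\sqrt K)\}$. Call $(x,y)$ *$t$-small* if all its chain coordinates of level at least $t$ have absolute value at most $\nu'$.

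**Lemma C.1.** *Let $(x,y)$ be $t$-small, where $t_{i-1}<t\le t_i$. If $t<t_i$, assume also that $x_{i-1}\le P_i$. Then $s(x,y)$ vanishes at all levels above $t$.*

*Proof.* Given $(x,y)$, the maximization in (4) separates over the links.

Consider first a link $k>i$. Here $x_{k-1}\le\nu'$. Relative to its value at $s_k=0$, the objective of this link is at most
$$(\nu'+L\nu'-\nu)\|s_k\|_1-\tfrac L2\|s_k\|^2 .$$
Hence $s_k=0$. This settles the case $t=t_i$.

Now let $k=t-t_{i-1}<m_i$. Consider any of the coordinates $b_i$ and $r_{ij}$ with $j\ge k$, and call its value $\alpha$. The corresponding entry of $y$ is at most $\nu/L$. So the quadratic term and the $\nu$-term together have derivative at most $-L\alpha$ in this coordinate.

The penalty $P_iR_i$ is $3P_i\sqrt{m_i}$-Lipschitz in $r_{ik}$. Optimality therefore forces
$$\sqrt{m_i}\,r_{ik}\le\frac{3P_im_i}{L}=\frac3{64Km_i}<\theta_{i,k+1}-\theta_{ik}.$$
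Thus no index $j>k$ attains the minimum in $R_i$. If such an $r_{ij}$ were positive, decreasing it would strictly improve the objective. So $r_{ij}=0$ for all $j>k$. In particular, the minimum in $R_i$ is at most $\theta_{im_i}=1/(16K)$.

Suppose that $b_i>0$, and decrease it slightly. There are two cases.

- If $a_i<b_i+1/(4K)$, the first term of $\Gamma_i$ is unchanged, and $-x_ib_i-P_iR_i$ does not decrease.
- If $a_i\ge b_i+1/(4K)$, then $a_i>3/(16K)$, so $R_i>0$. The penalty improves at rate $P_i$, while the first term loses at rate at most $x_{i-1}\le P_i$.

In both cases the quadratic term and the $\nu$-term give a strict gain. This contradicts optimality, so $b_i=0$. ∎

### C.4 Conclusion

Let $\bar f^{[t]}$ be defined as in (4), with $s$ restricted to levels at most $t$. This function depends only on the positions of the coordinates of level at most $t$. Indeed, if $x_i$ has a higher level, then its coefficient $\psi_i(s)$ is zero. Under the hypotheses of Lemma C.1, formula (15) shows that $\bar f$ and $\bar f^{[t]}$ have the same value and gradient at $(x,y)$.

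**A simulated run.** Run the algorithm with the same random seed, but answer round $t$ using $\bar f^{[t]}$. The point played in round $t$ then depends only on the seed and on the positions of the coordinates of level below $t$.

Conditionally on these, each remaining position is uniform over at least $d-N-2K$ indices. At most $R^2/\nu'^2$ entries of $x$, or of $y$, exceed $\nu'$ in absolute value. Let $\mathcal G$ be the event that the $t$-th simulated point is $t$-small for every $t\le N$. A union bound gives
$$\Pr[\mathcal G^c]\le\frac{N(N+3K)R^2}{\nu'^2\,(d-N-2K)},$$
which is at most $\zeta$ for large $d$.

**The rate fails on $\mathcal G$.** Let $c_0=160^{-8/5}/2$. Suppose that $\mathcal G$ holds and that the true run satisfies
$$\rho(x^{(t)})\le c_0\,(mK/t)^{8/5}\qquad\text{for all }T_0\le t\le N.\tag{17}$$
We show by induction that the two runs play the same points through round $N$. Suppose they agree through round $t$, where $t_{i-1}<t\le t_i$. By Lemma C.1, it suffices to show that $x^{(t)}_{i-1}\le P_i$ when $t<t_i$.

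In that case $m_i\ge2$. Hence $m(i/K)^4>1$ and $m_i\le2m(i/K)^4$. Since $m\le K^{1/4}$, we also have $t\ge i>K^{15/16}\ge\max\{T_0,2\}$. Moreover,
$$t>t_{i-1}\ge\frac{m(i-1)^5}{5K^4}\ge\frac{mK}{160}\Big(\frac iK\Big)^5 .$$
So (17) gives $\rho(x^{(t)})\le\frac12(K/i)^8$. Using (16) and $x_i^{(t)}\le\nu'$, we get
$$x^{(t)}_{i-1}\le\nu'+\frac{\rho(x^{(t)})+1}{2\sqrt K}\le\frac{(K/i)^8}{\sqrt K}=\frac{L\,(K/i)^8}{256Km^2}\le P_i .$$
This completes the induction.

The true point of round $N$ is therefore $N$-small, and (16) gives $\rho(x^{(N)})\ge1-2\nu'\ge1/2$. But $N\ge mK/5$ and $N\ge K\ge T_0$, so (17) gives $\rho(x^{(N)})<1/2$. This contradiction shows that (17) has probability at most $\zeta$, over the seed and the injections together. Hence it has probability at most $\zeta$ for some fixed pair of injections.

In the original units, the right side of (17) equals
$$\epsilon\,c_0\,(mK)^{8/5}t^{-8/5}=\frac{c_0}{768\cdot16}\,\ell D^2\kappa^{1/5}t^{-8/5}.$$
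This proves the theorem with $c=c_0/12288$. ∎
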